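\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\End}{End}
\begin{document}

\title{On Controllability and Near-controllability of Multi-input Discrete-time Bilinear Systems in Any Dimension When One Input Has Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes controllability of discrete-time bilinear systems, with or without drift, in any dimension $n$ and with any number of unconstrained inputs, assuming only that some real or complex combination of the input matrices has rank one. Such a system is controllable if and only if every state has a predecessor and no nontrivial finite union of subspaces is invariant, and then $2n^2+n$ steps suffice. This contains the single-input criterion of Evans and Murthy and the two-dimensional criteria of Tie. When all input matrices have rank one, controllability and near-controllability are decided in polynomial time. Without any rank or invertibility assumption, it is proved that accessibility, if it holds, is attained in $n^2$ steps, which is asymptotically optimal. A further condition is found under which accessibility and the existence of predecessors imply controllability. Examples show the limits of the results.
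\end{abstract}

\section{Introduction}

In a bilinear system the inputs act by changing the coefficients of a linear law. Such models arise whenever rates, gains or couplings are the quantities that can be manipulated, and they are a standard testing ground for nonlinear control [1]. Their controllability in continuous time is studied with Lie algebras. In discrete time much less is known. A step need not be close to the identity, and it need not be invertible.

We consider the systems
\begin{equation}\label{sys}
x(k+1)=\Big(A+\sum_{i=1}^m u_i(k)B_i\Big)x(k)
\end{equation}
where $x(k)\in\R^n$, $n\ge2$, $A,B_1,\ldots,B_m\in\R^{n\times n}$, and the inputs $u_i(k)\in\R$ are unconstrained. Systems without drift are the case $A=0$.

For one input, [2] gave a sufficient condition which requires $A$ to be similar to an orthogonal matrix. For one input of rank one, Evans and Murthy [4], improving on [3], found a necessary and sufficient condition involving a greatest common divisor; a structural version is in [5]. For several inputs, [6] gave sufficient conditions when all input matrices have rank one (see the account in [7]). Tie [7] then settled the case $n=2$, $m\geq2$. There the only obstructions are a common eigenvector and, without drift, a pair of lines that all the matrices interchange. The problem in higher dimensions was left open in [7]. Later criteria concern special inhomogeneous systems [8] or continuous time [9]. The general discrete-time theory in [10,11] assumes that some or all transitions are invertible.

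In this paper we start from the observation that [4] and [7] treat two cases of one situation. Any two independent $2\times2$ matrices have a complex linear combination of rank one. We prove that one such combination is enough in every dimension, whatever the drift and the other input matrices are. The system is then controllable if and only if every state has a predecessor and no finite union of proper subspaces, other than $\{0\}$, is invariant (Theorem 2). The second condition can be replaced by a single rank test. Every transfer can be made in $2n^2+n$ steps, and quadratic growth cannot be avoided. If all input matrices have rank one, the whole criterion is checked in polynomial time (Theorem 3). The criterion is false for input matrices of rank two.

For $n\geq3$ a controllable system may have no invertible transition at all, and this is the main difficulty. We overcome it by associating a matrix group with the system, which also gives results that need no rank assumption. Accessibility, if it holds, is attained in $n^2$ steps (Theorem 1). Accessibility and the existence of predecessors imply controllability unless the system has what we call a gap, and for systems with an invertible transition this hypothesis is sharp in a precise sense (Theorem 4). Near-controllability is characterized for a class that includes all systems of [7] and all systems with rank-one input matrices (Theorems 6 and 7). We do not obtain a controllability test for general systems with a gap.

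Section II treats controllability and Section III near-controllability. Section IV contains examples, Section V concludes, and one longer proof is in the Appendix.

\section{Controllability}

Put $\B=\spn\{B_1,\ldots,B_m\}$ and $\M=A+\B$. Let $\M^l$ be the set of products of $l$ members of $\M$, with $\M^0=\{I\}$. Thus $\M^l\xi$ is the set of states reached from $\xi$ in exactly $l$ steps. Let $\LL_l=\spn\M^l$, which is the span of the words of length $l$ in $A,B_1,\ldots,B_m$. For a vector space $E$ we write $E_*=E\setminus\{0\}$. A set $Y$ is \emph{invariant} if $\M Y\subset Y$.

\textbf{Definition 1.} System (\ref{sys}) is \emph{controllable} if for all $\xi,\eta\in\R^n_*$ there is $l\ge1$ with $\eta\in\M^l\xi$. It is \emph{accessible} if $\bigcup_l\M^l\xi$ has nonempty interior for every $\xi\in\R^n_*$. It is \emph{surjective} if every state has a predecessor, that is, $\M\R^n=\R^n$.

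A controllable system is accessible and surjective. Surjectivity is automatic when $\M$ contains an invertible matrix.

We use the following standard facts [12]. Polynomial images of semialgebraic sets are semialgebraic. A semialgebraic subset of $\R^n$ has nonempty interior if and only if it is Zariski dense. The Zariski closure of the image of a polynomial map on $\R^d$ is irreducible, and its dimension is the maximal rank of the Jacobian. A proper Zariski closed subset of an irreducible set has smaller dimension. The word ``dense'' without qualification refers to the Euclidean topology.

It follows that the system is accessible if and only if, for each $\xi\ne0$, some $\M^l\xi$ is Zariski dense. This property passes from $l$ to $l+1$. Indeed, a polynomial vanishing on $\M^{l+1}\xi$ then vanishes on $\M\R^n$, which contains $\M^l\xi$.

Members of $\M$ are called \emph{generic} if all their input values are algebraically independent over the field generated by the entries of $A,B_1,\ldots,B_m$ and of any other data fixed beforehand. Several products are generic if all their factors, taken together, are. Generic choices are dense and can always be extended by further factors. A polynomial identity over this field that holds at one generic choice holds at every choice. In particular, ranks take their maximal values at generic choices.

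We begin with four lemmas that need no assumption on the ranks of the $B_i$.

\textbf{Lemma 1.} Let $r_l$ be the maximal rank in $\M^l$, let $r=\min_l r_l$, and let $\nu=n-r$. Then $r_l=r$ for $l\ge\nu$. Consequently, for generic $Q\in\M^\nu$ and $W\in\M^l$,
\begin{equation}\label{cancel}
\im QW=\im Q,\qquad W\text{ is injective on }\im Q .
\end{equation}

\textbf{Proof.} Apply the Frobenius inequality $\rank XY+\rank YZ\le\rank Y+\rank XYZ$ to generic $X,Z\in\M$ and $Y\in\M^{l-1}$. It gives $r_l-r_{l+1}\le r_{l-1}-r_l$. So the sequence decreases strictly from $r_0=n$ until it becomes constant, which takes at most $\nu$ steps. Finally, (\ref{cancel}) holds because $Q$, $QW$ and $WQ$ all have rank $r$. \ $\square$

\textbf{Lemma 2.} Let $T_1,\ldots,T_l$ be subspaces of a space of dimension $d\le l$. Suppose that the dimension $f(j)$ of a sum of $j$ consecutive $T_k$ depends only on $j$. Then $T_1+\cdots+T_d=T_1+\cdots+T_l$.

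\textbf{Proof.} Let $l>d$. As $0=f(0)\le f(1)\le\cdots\le f(d+1)\le d$, we have $f(j)=f(j+1)$ for some $j\le d$. If $j=0$, all $T_k$ are zero. Otherwise two adjacent sums of $j$ consecutive terms coincide, since both equal the sum of $j+1$ terms containing them. So all these sums equal the total sum. \ $\square$

Suppose $r\ge1$ and fix generic $P,Q\in\M^\nu$. Put $E=\im P$, of dimension $r$, and define
\[
[W]=PQW|_E\in\End(E),\qquad W\in\R^{n\times n}.
\]
By (\ref{cancel}), $P$ maps $\im Q$ bijectively onto $E$. Hence $W\mapsto[W]$ is linear and onto, and
\begin{equation}\label{br}
[W]=0\iff QWP=0,\qquad [W][W']=[WPQW'].
\end{equation}
For generic $W\in\M^l$ the map $[W]$ is invertible, because $PQWP$ has rank $r$. Let $X_l$ be the Zariski closure in $GL(E)$ of the invertible maps $[W]$, $W\in\M^l$. It is nonempty and irreducible. If $\M$ contains an invertible matrix, then $\nu=0$, $E=\R^n$ and $[W]=W$.

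Compression to the image of a product of small rank is also used in [13,14]. The second half of the next proof adapts a classical dimension argument for algebraic groups [15, \S2.2].

\textbf{Lemma 3.} There is a Zariski closed subgroup $G$ of $GL(E)$ such that $X_l$ is a left coset of $G$ for every $l\ge r^2$.

\textbf{Proof.} Take generic $M_1,\ldots,M_l$. By (\ref{br}) and the Jacobian formula, $\dim X_l=\dim(T_1+\cdots+T_l)$, where
\[
T_k=QM_1\cdots M_{k-1}\,\B\,M_{k+1}\cdots M_lP .
\]
These subspaces lie in $Q\R^{n\times n}P$, which has dimension $r^2$. Consider $T_{i+1}+\cdots+T_{i+j}$. Regroup the factors as $QM_1\cdots M_i=W_1Q'$ and $M_{i+j+1}\cdots M_lP=P'W_2$, where $Q'$ and $P'$ have $\nu$ factors each. The sum equals $W_1Q'ZP'W_2$, where
\[
Z=\sum_{k=i+1}^{i+j}M_{i+1}\cdots M_{k-1}\,\B\,M_{k+1}\cdots M_{i+j}.
\]
By (\ref{cancel}) its dimension is that of $Q'ZP'$. By genericity this is $\dim X_j$, whatever $i$ is. Lemma 2 now shows that all $X_l$ with $l\ge r^2$ have the same dimension.

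By (\ref{br}), $X_lX_{l'}\subset X_{l+l'+2\nu}$. Irreducibility and equality of dimensions give
\begin{equation}\label{coset}
aX_{l'}=X_{l+l'+2\nu}\qquad(a\in X_l,\ \ l,l'\ge r^2).
\end{equation}
Put $X=X_{r^2}$ and $G=\{g\in GL(E):gX\subset X\}$. This set is Zariski closed. It is a group, since $gX\subset X$ forces $gX=X$. Fix $a\in X$. By (\ref{coset}), $a'X=aX$ for all $a'\in X$, so $Ga\subset X\subset aG$. The descending chain $G\supset a^{-1}Ga\supset a^{-2}Ga^2\supset\cdots$ of Zariski closed sets is eventually constant. Hence $a^{-1}Ga=G$ and $X=aG$. Finally, for $l\ge r^2$ and $a'\in X_l$, (\ref{coset}) gives $aX_l=a'X$. Thus $X_l=a^{-1}a'aG$. \ $\square$

\textbf{Lemma 4.} If system (\ref{sys}) is accessible, then $r\geq1$ and there are $h\in GL(E)$ and $\delta>0$ with the following property. Whenever $x,y\in E$ and $\|y-hx\|<\delta\|x\|$, there is $W\in\M^{r^2}$ such that $[W]$ is invertible and $[W]x=y$.

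\textbf{Proof.} For $x\neq0$ the set $\M^lx$ is Zariski dense for all large $l$, so $r\ge1$. Let $x\in E_*$. Then $X_lx$ is Zariski dense in $E$ for large $l$. By Lemma 3, so is $Gx$, which therefore has interior points. The map $g\mapsto gx$ on the Lie group $G$ has constant rank, so it is a submersion by Sard's theorem.

The map from the inputs to $[W]$, $W\in\M^{r^2}$, has rank $\dim X_{r^2}$ at a generic point, and the coset $X_{r^2}$ is a manifold of that dimension. So the image contains $hO$ for some $h\in X_{r^2}$ and some open neighborhood $O$ of $I$ in $G$. The map $(g,x)\mapsto(x,hgx)$ from $O\times E_*$ to $E\times E$ is a submersion. Its image is therefore a neighborhood of the compact set $\{(x,hx):\|x\|=1\}$. The claim follows by homogeneity. \ $\square$

These lemmas bound the number of steps for an arbitrary system.

\textbf{Theorem 1.} Let system (\ref{sys}) be accessible and let $l\ge n^2$.

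(i) For every $\xi\ne0$, the set $\M^l\xi$ has nonempty interior.

(ii) If the system is also surjective, then for every $\eta\ne0$ the set $\{\xi:\eta\in\M^l\xi\}$ has nonempty interior.

\textbf{Proof.} Note that $r^2+(r+2)\nu\le r^2+(r+n)\nu=n^2$.

(i) Fix $\xi$, and then choose generic $P,Q$. We have $P\xi\ne0$, since otherwise $\M^\nu\xi=\{0\}$. By Lemma 4, $PQ\M^{r^2}P\xi$ contains a nonempty open subset of $E$. Hence $Q\M^{r^2}P\xi$ contains a nonempty open subset of $\im Q$. A polynomial that vanishes on $\M^{r^2+2\nu}\xi$ thus vanishes on $\im Q$ for every generic $Q$, and by continuity on $\M^\nu\R^n$. This set is Zariski dense by accessibility, so the polynomial is zero. Thus $\M^{r^2+2\nu}\xi$ is Zariski dense, and so is $\M^l\xi$.

(ii) Taking predecessors repeatedly gives $M_1,M_2,\ldots\in\M$ with $\eta\in\im(M_1\cdots M_j)$ for all $j$. Put $R_i=M_1\cdots M_{i\nu}$. The ranks of $R_1,\ldots,R_{r+1}$ are nonincreasing and lie between $1$ and $r$. So $\rank R_{i+1}=\rank R_i$ for some $i\le r$. Fix $R=R_i$, and then choose generic $P,Q$. We have $\rank RQ\ge\rank R_{i+1}=\rank R$. Hence $\eta=Rz$ for some nonzero $z\in\im Q$.

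If $P\xi$ is close enough to the nonzero vector $h^{-1}Pz$, Lemma 4 gives $W\in\M^{r^2}$ with $PQWP\xi=Pz$. Then $QWP\xi=z$ and $RQWP\xi=\eta$. So a nonempty open set is steered to $\eta$ in $r^2+(i+2)\nu\le n^2$ steps. The number of steps can be raised one at a time: by surjectivity, a nonempty open set has a nonempty open preimage under some $M\in\M$. \ $\square$

\textbf{Remark 1.} Accessibility thus means that the Jacobian of the $n^2$-step map with respect to the inputs attains rank $n$ for every $\xi\ne0$. Example 3 shows that $n^2$ cannot be replaced by $(n-1)^2$. Theorem 1 also applies to systems with complex matrices, states and inputs, viewed as real systems. Their sets $\M^l\xi$ are constructible, so they are dense as soon as they have interior points. By (ii), every such system is controllable if and only if it is accessible and surjective.

The main theorem needs two more lemmas. The first is a form of the quantum Wielandt inequality [16,13], for which a quadratic bound is due to Shitov [17]. We derive the form we need from Lemma 3.

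\textbf{Lemma 5.} If $\LL_l=\R^{n\times n}$ for some $l\ge1$, then this holds for all $l\ge n^2$.

\textbf{Proof.} The property passes from $l$ to $l+1$, since then $\LL_{l+1}\supset\M\R^{n\times n}\supset\M^l$. So $r\ge1$, and $X_l$ spans $\End(E)$ for large $l$. By Lemma 3, $X_{r^2}$ does too. By (\ref{br}), $\LL_{r^2+2\nu}$ contains $Q\R^{n\times n}P$ for all generic, and hence for all, $P,Q\in\M^\nu$. It therefore contains $\LL_l$ for all $l\ge2\nu$, and equals $\R^{n\times n}$. As $r^2+2\nu\le n^2$, we are done. \ $\square$

The second lemma uses a multiplicative input as an additive one, an idea that goes back to [3,4].

\textbf{Lemma 6.} Suppose $\M\R^n$ is dense. Let $U$ be a subspace contained in no proper invariant subspace, and let $p$ be a polynomial such that $U\subset\B x$ whenever $p(x)\ne0$. Let $\phi:\R^d\to\R^n$ be a polynomial map such that $p$ does not vanish identically on any of the sets $\M^k\phi(\R^d)$, $k\ge0$. Then $\{(w,\eta):\eta\in\M^n\phi(w)\}$ is dense in $\R^d\times\R^n$.

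\textbf{Proof.} By continuity every $\M^k\R^n$ is dense, so $r\ge1$. Take generic $Q\in\M^\nu$ and $M_1,M_2,\ldots\in\M$, and put $T_k=QM_1\cdots M_{k-1}U\subset\im Q$. As in Lemma 3, (\ref{cancel}) shows that the dimension of a sum of $j$ consecutive $T_k$ depends only on $j$. By Lemma 2, every $T_k$ lies in $D=T_1+\cdots+T_r$.

The space $D$ involves only $Q,M_1,\ldots,M_{r-1}$. Since the later factors are generic,
\[
QM_1\cdots M_{r-1}WU\subset D\qquad\text{for all }W\in\M^k,\ k\ge0 .
\]
The spaces $WU$ span an invariant subspace containing $U$, which must be $\R^n$. By (\ref{cancel}), $D=\im Q$.

Now let $w$, the inputs in $Q,M_1,\ldots,M_r$, and vectors $v_1,\ldots,v_r\in U$ be free parameters. Define
\begin{equation}\label{aux}
z_r=\phi(w),\qquad z_{k-1}=M_kz_k+v_k\quad(k=r,\ldots,1),\qquad \eta=Qz_0 .
\end{equation}
Then $\eta=QM_1\cdots M_r\phi(w)+\sum_kQM_1\cdots M_{k-1}v_k$. Since $D=\im Q$, the pairs $(w,\eta)$ so obtained include $\R^d\times\im Q$ for every generic $Q$. They are therefore dense in $\R^d\times\R^n$.

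Each $p(z_k)$ is a nonzero polynomial in the parameters, as one sees by setting all $v_j=0$. So the parameters with $p(z_1)\cdots p(z_r)\ne0$ are dense, and the corresponding pairs $(w,\eta)$ are still dense. For these parameters $v_k\in\B z_k$, so $z_{k-1}\in\M z_k$. Thus (\ref{aux}) is a trajectory of (\ref{sys}) with $r+\nu=n$ steps. \ $\square$

The hypothesis of the main theorem is the following.

\textbf{(H)} There are $b,c\in\R^n_*$ such that $b\in\B x$ whenever $c^Tx\ne0$.

It holds if some $B_i=bc^T$. More generally, it holds if some complex combination of the $B_i$ is a rank-one matrix $\beta\gamma^T$. To see this, rescale $\beta$ and $\gamma$ so that $b=\operatorname{Re}\beta$ and $c=\operatorname{Re}\gamma$ are nonzero. If $c^Tx\ne0$, then the matrix $\operatorname{Re}\big(\beta\gamma^T/(\gamma^Tx)\big)$ belongs to $\B$ and maps $x$ to $b$.

\textbf{Theorem 2.} Let system (\ref{sys}) satisfy (H). The following are equivalent.

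(i) The system is controllable.

(ii) It is surjective, and no finite union of proper subspaces, other than $\{0\}$, is invariant.

(iii) It is surjective, and the words of length $n^2$ in $A,B_1,\ldots,B_m,bc^T$ span $\R^{n\times n}$.

(iv) For every $l\ge2n^2+n$ and all $\xi,\eta\in\R^n_*$, we have $\eta\in\M^l\xi$.

\textbf{Proof.} By (H), $bc^Tx\in\B x$ for every $x$. Adding $bc^T$ to the input matrices therefore changes no trajectory, and we may assume $bc^T\in\B$. The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

Assume (ii). The space $\sum_{k\geq0}\LL_kb$ is invariant and nonzero, and the common kernel of the rows in $\sum_{k\geq0}c^T\LL_k$ is invariant and proper. So these sums consist of all columns and of all rows, respectively. In particular the set
\[
J=\{k\ge1:c^T\LL_{k-1}b\ne\{0\}\}
\]
is nonempty. It is closed under addition because $bc^T\in\LL_1$. Let $d=\gcd J$, and for $i$ modulo $d$ let $V_i$ be the sum of the spaces $\LL_kb$ with $k\equiv i$. Then $\M V_i\subset V_{i+1}$ and $b\in V_0$.

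Suppose $d>1$. Then $c^TV_0=\{0\}$, so $V_0$ is proper. By surjectivity, $V_i=\R^n$ implies $V_{i+1}=\R^n$, so all $V_i$ are proper. Their union contradicts (ii). Hence $d=1$, and $J$ contains all large integers. For $k\in J$ we have $bc^T\in bc^T\LL_{k-1}bc^T\subset\LL_{k+1}$. So, for any fixed $i,j$, the space $\LL_l$ contains $\LL_ibc^T\LL_j$ for all large $l$. Finitely many of these sets span $\R^{n\times n}$, and Lemma 5 gives (iii).

Assume (iii), and fix $\xi,\eta\ne0$. By Lemma 5, $c^T\M^k\xi\ne\{0\}$ for every $k\ge n^2$, and no proper invariant subspace contains $b$. Apply Lemma 6 with $U=\R b$, $p(x)=c^Tx$, and $\phi$ the parametrization of $\M^{n^2}\xi$ by the inputs. It shows that $\M^{n^2+n}\xi$ is dense. As $\xi$ is arbitrary, the system is accessible. By Theorem 1(ii), the states steered to $\eta$ in exactly $l-n^2-n\ge n^2$ steps include a nonempty open set. This set meets $\M^{n^2+n}\xi$, which proves (iv). \ $\square$

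\textbf{Remark 2.} If $n=2$ and $B_1,B_2$ are independent, then $\det(sB_1+tB_2)$ has a nontrivial complex zero, so (H) holds. The common eigenvectors and the interchanged pairs of lines in [7] are the obstructions in (ii). If $m=1$ and $B_1=bc^T$, then $J$ is generated by the $k$ with $c^TA^{k-1}b\ne0$. The conditions in the proof then say that $(A,b,c^T)$ is controllable and observable and that these $k$ have greatest common divisor one. Such a triple makes $A+ubc^T$ invertible for some $u$, so we recover the criterion of [4].

\textbf{Remark 3.} Suppose $B_1=bc^T$ and $\M$ contains an invertible matrix. Then controllability is the single condition $\dim\LL_{n^2}=n^2$. For rational data it is checked in polynomial time: a basis of words for $\LL_{l+1}$ is selected from the products of $A,B_1,\ldots,B_m$ with a basis of words for $\LL_l$. The inputs can be computed as well. Run $n^2$ steps forward from $\xi$ and $n^2$ steps backward from $\eta$ with independent Gaussian inputs, arriving at $x$ and $y$. Draw $M_1,\ldots,M_n$ in the same way, and solve the linear equations $z_n=x$, $z_{k-1}=M_kz_k+t_kb$, $z_0=y$ for $t_1,\ldots,t_n$. Finally add $t_k/(c^Tz_k)$ to the first input of $M_k$. By Lemma 4 and the proof of Lemma 6, all determinants and denominators involved are nonzero rational functions of the random inputs. So for a controllable system the procedure succeeds with probability one.

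When all input matrices have rank one, surjectivity is also a matter of linear algebra. Define a Wong-type sequence (compare [18]) by
\[
U_0=\R^n,\qquad U_{j+1}=\sum_{i=1}^mB_i\{x:Ax\in U_j\}.
\]
It is nonincreasing, and $U_{n+1}=U_n$.

\textbf{Theorem 3.} Let $B_i=b_ic_i^T\neq0$ for all $i$. Then system (\ref{sys}) is controllable if and only if
\[
\LL_{n^2}=\R^{n\times n}\qquad\text{and}\qquad\im A+U_n=\R^n .
\]
For rational data this is decided in polynomial time.

\textbf{Proof.} By Theorem 2 it suffices to show that the second equality is equivalent to surjectivity.

Let the system be surjective and let $\eta\in U_j$. Write $\eta=Ax+Bx$ with $B\in\B$. If $Bx\in U_i$ for some $i\le j$, then $Ax=\eta-Bx\in U_i$, so $Bx\in U_{i+1}$. Starting from $i=0$ we get $Bx\in U_{j+1}$. Thus $U_j\subset\im A+U_{j+1}$ for all $j$, and $\R^n=\im A+U_n$.

Conversely, let $K=\{x:Ax\in U_n\}$. Since $U_n=U_{n+1}$, this space is spanned by those $b_i$ for which $c_i^TK\ne\{0\}$. Given $\eta$, choose $x_0$ with $\eta-Ax_0\in U_n$. Then choose $x\in x_0+K$ with $c_i^Tx\ne0$ for all those $i$. We obtain $\eta-Ax\in U_n\subset\B x$, so $x$ is a predecessor of $\eta$.

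Each $U_j$ with $j\ge1$ is spanned by a subset of the $b_i$, which is found by Gaussian elimination. The space $\LL_{n^2}$ is computed as in Remark 3. \ $\square$

We next drop (H) and ask when the two necessary conditions, accessibility and surjectivity, are sufficient. A \emph{cone} in $E$ means a subset of $E_*$ that is invariant under multiplication by nonzero real numbers.

\textbf{Definition 2.} An affine space $\N\subset\End(E)$ has a \emph{gap} if one of the following holds.

(a) There is $\varepsilon>0$ such that $\|Nx\|\ge\varepsilon\|x\|$ for all $N\in\N$ and $x\in E$.

(b) There are nonzero subspaces $V,V'$ with $\dim V+\dim V'=\dim E$, and open cones $C\supset V_*$ and $C'\supset V'_*$, such that $\N C\cap C'=\varnothing$.

System (\ref{sys}) is \emph{gap-free} if $r\geq1$ and, for some generic $P,Q$, the space $\{[M]:M\in\M\}$ has no gap.

If $\M$ contains an invertible matrix, this says that $\M$ has no gap. It is then a condition on a single step, decidable for rational data by quantifier elimination.

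\textbf{Lemma 7.} Let $\N\subset\End(E)$ be an affine space that has an invertible member and no gap. Let $S\subset GL(E)$ be a semigroup containing the invertible members of $\N$. Suppose that, for some $h\in GL(E)$ and $\delta>0$,
\begin{equation}\label{ball}
\|y-hx\|<\delta\|x\|\ \Longrightarrow\ y\in Sx .
\end{equation}
Then $Sx=E_*$ for every $x\in E_*$.

The proof is given in the Appendix.

\textbf{Theorem 4.} (i) A gap-free system is controllable if and only if it is accessible and surjective.

(ii) Suppose $\M$ contains an invertible matrix and $\dim\LL_1\ge2$. Then $\M$ has no gap if and only if every accessible system with matrices $TA,TB_1,\ldots,TB_m$, where $T$ is invertible, is controllable.

\textbf{Proof.} (i) Let the system be accessible and surjective, and take $P,Q$ as in Definition 2. By (\ref{br}), the invertible maps $[W]$, $W\in\bigcup_l\M^l$, form a semigroup. By Lemmas 4 and 7, any point of $E_*$ can be steered to any other. Let $\xi,\eta\ne0$. By accessibility, $\xi$ can be steered out of $\ker P$, and hence into $E_*$. For generic $Q'\in\M^\nu$ we have $Q'E=\im Q'$ by (\ref{cancel}), so $\M^\nu E$ is dense by surjectivity. By Theorem 1(ii), some point of $E_*$ is therefore steered to $\eta$.

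(ii) Having a gap is unchanged when $\M$ is replaced by $T\M$, so one direction follows from (i). Suppose $\M$ has a gap. We first find a nonempty open set of $T$ that give uncontrollable systems.

In case (a), take all invertible $T$ with $\|T^{-1}\|<\varepsilon$. Then norms increase along nonzero trajectories. In case (b), let $T_0$ have kernel $V'$ and image $V$. It maps the compact set of unit vectors outside $C'$ into $C$, and so does every $T$ near $T_0$. For these $T$ we have $T\M C\subset C\cup\{0\}$. Also $C\ne\R^n_*$, because $\M$ has an invertible member.

It remains to show that a dense set of $T$ gives accessible systems. After shifting the inputs, $A$ is invertible, and $N=A^{-1}B$ is not scalar for some $B\in\B$. Put $F=TA$ and use only the transitions $F(I+uN)$. At zero input the Jacobian of the $l$-step map has the columns $F^l(F^{-k}NF^k)\xi$, $0\le k<l$.

Suppose $F=Y\operatorname{diag}(\mu_i)Y^{-1}$ over $\mathbb{C}$, where the $\mu_i$ are nonzero, the ratios $\mu_i/\mu_j$ ($i\ne j$) are distinct, and no entry of $Y^{-1}NY$ is zero. By the Vandermonde determinant, the complex span of the matrices $Y^{-1}F^{-k}NF^kY$ contains all off-diagonal matrix units and an invertible diagonal matrix. These map any nonzero vector to a spanning set, so the system is accessible.

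As $N$ is not scalar, each entry of $Y^{-1}NY$ is a nonzero rational function of $Y$. So the above conditions hold on a nonempty Zariski open set of pairs $(Y,\mu)$. The resulting matrices $F$ form a dense constructible subset of $\mathbb{C}^{n\times n}$. Such a set contains a nonempty Zariski open set, and hence a dense set of real matrices. \ $\square$

\textbf{Remark 4.} Gap-free systems need not satisfy (H). Suppose, for instance, that $\M$ has both an invertible and a singular member, and that $[Ax\ \,B_1x\ \cdots\ B_mx]$ has rank $n$ for some $x$. The singular member excludes (a). For almost all $x$ the multiples of the points of $\M x$ are dense, which excludes (b).

\section{Near-controllability}

Near-controllability, introduced in [19], allows negligible sets of initial and terminal states to be left out. For multi-input systems in dimension two it was characterized in [7].

\textbf{Definition 3.} System (\ref{sys}) is \emph{nearly controllable} if there are sets $\mathcal E,\mathcal F\subset\R^n$ of Lebesgue measure zero such that every $\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$.

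Theorem 1 identifies what separates the two notions for an arbitrary system.

\textbf{Theorem 5.} System (\ref{sys}) is controllable if and only if it is nearly controllable, accessible and surjective.

\textbf{Proof.} Necessity is clear. Conversely, let $\xi,\eta\ne0$. By Theorem 1, $\xi$ is steered to some $\xi'\notin\mathcal E$, and some $\eta'\notin\mathcal F$ is steered to $\eta$. It remains to steer $\xi'$ to $\eta'$. \ $\square$

Call $b\in\R^n$ a \emph{free direction} if $b\in\B x$ for all $x$ outside a proper algebraic set. The free directions form a subspace $U$, and $U\ne\{0\}$ under (H).

\textbf{Theorem 6.} Suppose that no proper invariant subspace contains $U$. Then system (\ref{sys}) is nearly controllable if and only if $\M\R^n$ is dense. In that case $2n$ steps suffice, and $\mathcal E,\mathcal F$ can be taken algebraic.

\textbf{Proof.} Near-controllability gives $\R^n\setminus\mathcal F\subset\M\R^n$, so density is necessary. For the converse, a basis of $U$ yields a nonzero polynomial $p$ with $U\subset\B x$ whenever $p(x)\ne0$. All the sets $\M^k\R^n$ are dense, so Lemma 6 applies with $\phi$ the identity. The semialgebraic set $\{(\xi,\eta):\eta\in\M^n\xi\}$ is therefore dense. Its complement has no interior, so it lies in the zero set of a nonzero polynomial $q$. Put
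\[
\mathcal E=\{\xi:q(\xi,\cdot)\equiv0\},\qquad\mathcal F=\{\eta:q(\cdot,\eta)\equiv0\}.
\]
These are proper algebraic sets. For $\xi\notin\mathcal E$ and $\eta\notin\mathcal F$, choose $\zeta$ with $q(\xi,\zeta)q(\zeta,\eta)\ne0$. Then $\zeta\in\M^n\xi$ and $\eta\in\M^n\zeta$. \ $\square$

\textbf{Remark 5.} An accessible system has no nonzero proper invariant subspace. By Theorems 5 and 6, any system with a nonzero free direction is thus controllable if and only if it is accessible and surjective.

\textbf{Theorem 7.} Put $\mathbf B=[B_1\ \cdots\ B_m]$, and suppose that $\rank[B_1x\ \cdots\ B_mx]=\rank\mathbf B$ for some $x$. Then system (\ref{sys}) is nearly controllable if and only if
\[
\rank[\mathbf B\ \ A\mathbf B\ \cdots\ A^{n-1}\mathbf B]=n .
\]

\textbf{Proof.} The hypothesis gives $\B x=\im\mathbf B$ outside a proper algebraic set, so $U=\im\mathbf B$. The smallest invariant subspace containing $U$ is $V=U+AU+\cdots+A^{n-1}U$. If $V\ne\R^n$, all states reachable from $\xi$ lie in the null set $\bigcup_l(A^l\xi+V)$. If $V=\R^n$, then $\im A+U=\R^n$. Since $\M x=Ax+U$ for almost all $x$, the set $\M\R^n$ is dense, and Theorem 6 applies. \ $\square$

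\textbf{Remark 6.} The hypothesis of Theorem 7 holds whenever all $B_i$ have rank one. By Lemmas 1 and 2 of [7], it also holds when $n=2$ and $\dim\B\ge2$. So Theorems 3--5 of [7] are cases of one Kalman rank condition.

\section{Examples}

We give four examples. The standard basis of $\R^n$ is denoted by $e_1,\ldots,e_n$.

\textbf{Example 1.} Let $A=0$ and $B_1=e_1e_2^T$, and let $B_2$ be the cyclic shift, $B_2e_i=e_{i+1}$ with indices modulo $n$. If $n$ is even, each matrix maps the span of the even basis vectors into the span of the odd ones and conversely, so the system is uncontrollable.

Let $n$ be odd. Since $B_1B_2B_1=B_1$ and $B_2^n=I$, the matrix $B_1$ is a word of every large length. So is each matrix unit, being of the form $B_2^iB_1B_2^j$. By Lemma 5 and Theorem 2, the system is controllable. By Theorem 6, it is nearly controllable for every $n$.

\textbf{Example 2.} Consider
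\[
x(k+1)=\begin{bmatrix}u_1(k)&u_2(k)&u_3(k)\\1&0&0\\u_4(k)&0&0\end{bmatrix}x(k).
\]
The words $(e_ie_1^T)(e_1e_j^T)$ span all matrices. However, $U_1=\spn\{e_1,e_3\}$ and $U_2=U_3=\spn\{e_1\}$, while $\im A=\spn\{e_2\}$. By Theorem 3 the system is uncontrollable, and indeed $e_3$ has no predecessor. By Theorem 7 it is nearly controllable. If the entry $1$ is replaced by a fifth input, then $A=0$ and $U_3=\R^3$. The system becomes controllable, although all its transition matrices are singular.

\textbf{Example 3.} Take the digraph with arcs $1\to2\to\cdots\to n\to1$ and $n\to2$. Let $A=0$, with one input matrix $e_je_i^T$ for each arc $i\to j$. This is Wielandt's example [20]: the least $l$ for which all ordered pairs of vertices are joined by walks of length $l$ is $(n-1)^2+1$. Since $\M$ contains a permutation matrix, the system is controllable by Lemma 5 and Theorem 2.

There is a vertex $i$ from which the walks of length $(n-1)^2$ miss some endpoint. The same is true for each smaller length, since every vertex has an incoming arc. So $\M^le_i$ lies in a coordinate hyperplane for every $l\le(n-1)^2$, and does not contain $e_1+\cdots+e_n$. Thus the bound in Theorem 1(i) is asymptotically optimal, and the bound in Theorem 2 is asymptotically within a factor of two of optimal.

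\textbf{Example 4.} Let $n\ge3$ and $A=I$, and take the rank-two input matrices $K_{ij}=e_ie_j^T-e_je_i^T$. For distinct $i,j,k$ we have $K_{ij}K_{jk}=e_ie_k^T$ and $K_{ij}^2=-e_ie_i^T-e_je_j^T$. So $\LL_2=\R^{n\times n}$, and the system is clearly surjective. But $\|(I+K)x\|\ge\|x\|$ for every skew-symmetric $K$, so it is not even nearly controllable. Rank one therefore cannot be replaced by rank two in Theorems 2 and 3.

\section{Conclusions}

When some combination of the input matrices has rank one, controllability of a discrete-time bilinear system of any dimension is equivalent to surjectivity together with one rank condition, and a quadratic number of steps suffices. When all input matrices have rank one, both controllability and near-controllability have polynomial-time tests. Without a rank assumption, accessibility is settled in $n^2$ steps, and for gap-free systems accessibility and surjectivity together characterize controllability. Systems with a gap are not classified here, and the best constant in the bound of Theorem 2 remains to be found.

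\section{Appendix}

\textbf{Proof of Lemma 7.} The use of eigenspaces in Step 1 follows the theory of control sets on projective spaces and flag manifolds [21,22,11]. Note that the invertible members of $\N$ are dense in $\N$.

\emph{Step 1: directions.} We show that $\R_*Sx$ is dense in $E$ for every $x\in E_*$. Let $\hat S$ be the set of $T\in GL(E)$ such that $Ty\in Sy$ for all $y\in E_*$. It is a semigroup, and by (\ref{ball}) it contains a neighborhood of $h$. In this neighborhood choose a map with simple eigenvalues whose arguments are rational multiples of $\pi$. A suitable power $T$ of it lies in the interior of $\hat S$ and is diagonalizable with positive eigenvalues. Let these be $\lambda_1>\cdots>\lambda_d$, with eigenspaces $E_1,\ldots,E_d$.

Let $K$ be the closure of $\R_*Sx$ in $E_*$. It is a cone and $\hat SK\subset K$. Since $T$ is an interior point of $\hat S$,
\begin{equation}\label{int}
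TK\subset\operatorname{int}K .
\end{equation}
Hence $K\cap E_i$ is both open and closed in $(E_i)_*$. As projective spaces are connected, it is either empty or all of $(E_i)_*$.

If $y\in K$ has its first nonzero component in $E_i$, then $\lambda_i^{-k}T^ky$ tends to that component, so $(E_i)_*\subset K$. Let $j$ be the largest index with $(E_j)_*\subset K$, and put
\[
V=E_1+\cdots+E_j,\qquad V'=E_{j+1}+\cdots+E_d .
\]
By what was just shown, $V'\cap K=\varnothing$. If $y\in V$ has a nonzero component in $E_j$, then $\lambda_j^kT^{-k}y$ tends to that component, which is interior to $K$. So $T^{-k}y\in K$ for large $k$, and $y\in K$. By closedness $V_*\subset K$, and by (\ref{int}) $V_*=TV_*\subset\operatorname{int}K$.

By density of the invertible members, $\N K\subset K\cup\{0\}$. If $V'\ne\{0\}$, the cones $C=\operatorname{int}K$ and $C'=E_*\setminus K$ would form a gap of type (b). Hence $V=E$ and $K=E_*$.

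\emph{Step 2: lengths.} Let $x,y$ be unit vectors. By Step 1 there are $s\in S$ and $\lambda\ne0$ with $sx/\lambda$ so close to $h^{-1}y$ that
\begin{equation}\label{strict}
\|\lambda y-hsx\|<\delta\|sx\| .
\end{equation}
Then $\lambda y\in Sx$ by (\ref{ball}). Inequality (\ref{strict}) survives small changes of $x$, $y$ and $\lambda$. By compactness there is $\kappa\geq1$ such that, for all unit vectors $x,y$, we have $\lambda y\in Sx$ for some $\lambda$ with $\kappa^{-1}\le|\lambda|\le\kappa$.

Since there is no gap of type (a), some invertible $N\in\N$ and some unit vector $z$ satisfy $\|Nz\|<\kappa^{-2}$. For the same reason $\N$ is not a single point. It is therefore unbounded, and another such pair satisfies $\|Nz\|>\kappa^2$.

Fix a unit vector $x$ and consider the multiplicative semigroup $\Lambda=\{\lambda:\lambda x\in Sx\}$. Going from $x$ to the line of $z$, applying $N$, and returning to the line of $x$, we find elements of $\Lambda$ of modulus less than one and greater than one. By (\ref{strict}) with $y=x$, $\Lambda$ also contains an open interval. After taking squares, we see that the logarithms of the positive elements of $\Lambda$ form an additive semigroup containing an open interval and numbers of both signs. It contains arbitrarily long intervals, and their translates by multiples of those numbers cover $\R$. Thus $(0,\infty)\subset\Lambda$, and
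\begin{equation}\label{pm}
Sx\cup(-Sx)=E_*\qquad\text{for all }x\in E_* .
\end{equation}

\emph{Step 3: signs.} By (\ref{pm}) it remains to show that $-x\in Sx$. If $\dim E=1$, then $\N$ consists of all scalars, so $-1\in S$. Let $\dim E\ge2$ and suppose $-x\notin Sx$. Then $Sx$ and $-Sx$ are disjoint, because by (\ref{pm}) the point $-x$ is reached from one of any two opposite points.

Let $y\in Sx$. By (\ref{pm}), $Sx$ contains $h^{-1}y$ or $-h^{-1}y$. The second case would give $-y\in Sx$ by (\ref{ball}). So $h^{-1}y\in Sx$, and by (\ref{ball}) $Sx$ contains a neighborhood of $y$. Thus $Sx$ and $-Sx$ are disjoint nonempty open sets covering the connected set $E_*$, a contradiction. \ $\square$

\end{document}
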